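# Robust Nash equilibria in large Gaussian zero-sum games: Actual costs and the unbeatable uncertainty set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of robust Nash equilibria takes the players' uncertainty sets as given. We ask which set a player should adopt if he is judged by his actual cost. We answer this question for $N$-person games in which every pair plays an independent $m\times m$ Gaussian zero-sum game, with $m$ fixed and $N\to\infty$. The sets are chosen before the game is drawn. Each adds to its user's cost a convex function of his own strategy, taken from an arbitrary fixed compact family. We show that a Frobenius ball with an explicit radius $\rho^*>0$ is unbeatable: in the limit, its user never loses on average, and he wins unless almost all players behave as he does. Up to equivalence of worst costs, no other set has this property. In particular, exact optimization is beaten even though the game is known exactly. When the sets are chosen strategically from a family containing this ball, all equilibrium choices converge to it. The proofs rest on a limit theorem for the opponents' reaction to a single player, which needs neither smoothness nor strict monotonicity.

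## 1 Introduction

A player who distrusts the data of a game can protect himself by minimizing his worst cost over an uncertainty set. When every player does so, the outcome is a robust Nash equilibrium, a concept due to Aghassi and Bertsimas [1] and to Hayashi, Yamashita and Fukushima [15]. Nishimura, Hayashi and Fukushima [21] carried it over to $N$-person games with convex costs, and studied its existence, uniqueness and computation. In these works the uncertainty sets are part of the input. The theory does not say what shape or size they should have, or whether a player is better off for using one.

Against fixed opponents, robustness can only raise the nominal cost; Crespi, Radi and Rocca [7] analyze this loss. In equilibrium, however, it also changes what the opponents do. In [21, Section 6.1], three players with identical cost functions were given uncertainty sets of different sizes. The most cautious player had the highest mean actual cost in one experiment and the lowest in the other. Gains from robustness have since been observed in related models [18, 24].

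A similar question arises in the evolution of preferences. Heifetz, Shannon and Spiegel [16] proved that, in generic smooth games, some distortion of a player's objective is profitable. The profitable distortion depends on the game. Schipper [23] studied the evolutionary stability of optimism and pessimism in games with strategic substitutes or complements. To our knowledge, no earlier result derives the shape and radius of an uncertainty set from strategic considerations.

In this paper we do so for a round-robin tournament of Gaussian zero-sum matrix games. Each player chooses, before the games are drawn, an uncertainty set for a term of his cost that depends only on his own strategy. The worst cases of these terms range over a fixed compact family of convex functions. Let $S$ be the simplex in $\Re^m$ and $Z$ a standard normal vector. Define $\theta^*>0$ by

$$\mathbb E\max_{x\in S}\{Z^\top x-\theta^*\|x\|^2\}=0, \tag{1.1}$$

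let $x^*=x^*(Z)$ be the maximizer, and put

$$r^*:=(\mathbb E\|x^*\|^2)^{1/2},\qquad \rho^*:=\theta^*r^*. \tag{1.2}$$

Consider the Frobenius ball of radius $\rho^*$ for the quadratic term of a player's cost, which is one of the sets used in [21, Section 5.2]. We prove the following as $N\to\infty$.

- A player who uses this ball never loses on average. He wins an amount bounded away from zero if a positive fraction of the players behave differently. Every inequivalent choice loses against users of the ball (Theorem 6.4).
- If the ball is available and the players choose their sets strategically, then all equilibria, including mixed and coarse correlated ones, converge to the ball (Theorem 6.5).
- Against any such opponents, a Frobenius ball of suitable positive radius does as well as the best strategy to which the player could commit after seeing the whole game (Theorem 6.1).

These results depend on having many players. For $N=2$, an exact optimizer pays at most the value of the game, so he cannot be beaten on average.

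The mechanism is simple to describe. Each opponent adjusts only slightly to a player's strategy $x$, but together the adjustments add $s\|x\|^2$ to his cost, for some $s>0$. A best reply accounts for half of the derivative of this term. A Frobenius ball of radius $s$ supplies the other half.

Several ingredients have precedents. The description of a large random game by a Gaussian field and a reaction term comes from statistical physics [11, 22], and the advantage of accounting for one's own impact is known in the minority game [6]. Matching one's behavior to the opponents' true reaction is the idea of consistent conjectures [5, 8]. Uncertainty pins down such behavior in supply function games [17]. Our notion of unbeatability parallels the competitive optimality of logarithmic investment [3].

Rigorous Gaussian limits are known for Lotka–Volterra equilibria under conditions that imply strong monotonicity [2, 14], and Brandl [4] found the law of the equilibrium support in random symmetric zero-sum games. We need to follow one deviating player in a game that may be nonsmooth and merely monotone, since exact optimizers must be allowed. For this we combine a Kac–Rice estimate, in the tradition of [10, 19], with a geometric argument that forces the opponents' reaction to be linear.

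Section 2 describes the model. Section 3 studies two scalar equations that govern the limit, and Section 4 shows that equilibria concentrate on their solution. Section 5 determines each player's actual cost. Section 6 treats the choice of the uncertainty set.

We write $e$ for the vector of ones, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ for the Euclidean, Frobenius and maximum norms. For random vectors, $\langle y,y'\rangle:=\mathbb E[y^\top y']$ and $\|y\|_{L^2}:=\langle y,y\rangle^{1/2}$. The density of the normal law $\mathcal N(0,\tau^2I)$ is $\varphi_\tau$. Convergence of probability measures is weak convergence.

## 2 Robust Nash equilibrium and actual costs

Fix $m\ge2$. Each player $i\in\{1,\dots,N\}$ chooses $x^i\in S:=\{x\in\Re^m\mid x\ge0,\ e^\top x=1\}$. Note that $m^{-1/2}\le\|x\|\le1$ on $S$. His *actual cost* is

$$f_i(x):=(x^i)^\top\sum_{j\ne i}A_{ij}x^j .$$

**Assumption 1.** *The entries of the matrices $A_{ij}\in\Re^{m\times m}$ $(i<j)$ are independent with law $\mathcal N(0,1/N)$. Moreover, $A_{ji}=-A_{ij}^\top$ and $A_{ii}=0$.*

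Thus $\sum_if_i=0$. Play proceeds as follows.

(A) Before the matrices are drawn, player $i$ adopts an uncertainty set $U_i$. He regards each function $g_i^u(x^i)+f_i(x)$, $u\in U_i$, as a possible cost.

(B) The matrices are drawn. Each player minimizes his worst cost $\psi_i(x^i)+f_i(x)$, where $\psi_i:=\sup_{u\in U_i}g_i^u$.

(C) Each player pays his actual cost.

Independent errors with mean zero may be added to the matrices or to the opponents' strategies in (C), as in [21, Section 6.1]. They do not affect expected costs.

We call $\psi_i$ the *premium* of player $i$. Since constants do not affect behavior, we normalize $\psi_i(e/m)=0$. Two uncertainty sets are *equivalent* if their normalized premiums agree.

**Assumption 2.** *All premiums belong to a set $\Psi$ of normalized continuous convex functions on $S$. The set $\Psi$ is compact for $\|\cdot\|_\infty$ and does not depend on $N$.*

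An exact optimizer has premium $0$. The Frobenius ball of radius $\rho$, given by $g^u(x)=\frac12x^\top ux$ with $\|u\|_F\le\rho$, has premium

$$q_\rho(x):=\tfrac\rho2\big(\|x\|^2-1/m\big)$$

by [21, (5.8)]. An uncertain cost vector $u\in U$ gives the support function of $U$. By the Arzelà–Ascoli theorem, one family $\Psi$ can accommodate all sets $U$ within a given bounded region. We extend premiums by $+\infty$ outside $S$.

**Definition 2.1.** *For $0\le k\le N-2$, let $\mathcal E_k$ be the set of $x\in S^N$ such that $x^j$ minimizes $\psi_j+f_j(\cdot,x^{-j})$ for every $j>k$. The elements of $\mathcal E_0$ are the robust Nash equilibria.*

In $\mathcal E_k$, the first $k$ players may behave in any way. To describe this set, let the columns of $Q\in\Re^{m\times(m-1)}$ be an orthonormal basis of $e^\perp$. Write

$$z:=(x^i)_{i\le k}\in\Re^{km},\qquad x^j=e/m+Qv^j\ \ (j>k),\qquad v:=(v^j)_{j>k}\in\Re^d,$$

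where $d:=(N-k)(m-1)$. Then $\|v\|^2\le N$. Put $\phi(v):=\sum_{j>k}\psi_j(e/m+Qv^j)$. For $i\le k$ and $j,l>k$, define the blocks

$$K_{jl}:=Q^\top A_{jl}Q,\quad c^j:=-\frac1m\sum_{l>k}Q^\top A_{jl}e,\quad G_{ij}:=A_{ij}Q,\quad b^i:=\frac1m\sum_{j>k}A_{ij}e .$$

The optimality conditions show that $x\in\mathcal E_k$ if and only if

$$c+G^\top z\in Kv+\partial\phi(v). \tag{2.1}$$

Moreover,

$$\Big(\sum_{j>k}A_{ij}x^j\Big)_{i\le k}=b+Gv. \tag{2.2}$$

In the orthonormal basis $(e/\sqrt m,Q)$, the objects $K,c,G,b$ involve disjoint sets of independent matrix entries. Hence they are independent, with the following laws.

- $K$ is skew-symmetric, with zero diagonal blocks and independent $\mathcal N(0,1/N)$ entries above them.
- $G$ has independent $\mathcal N(0,1/N)$ entries.
- $c\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2:=\frac{N-k-1}{Nm}$, and $b\sim\mathcal N(0,\frac{N-k}{Nm}I)$.

For $a\in\Re^d$, let $\mathcal R(a):=\{v\mid a\in Kv+\partial\phi(v)\}$. Assumptions 1 and 2 are in force from now on.

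**Proposition 2.2.** *The mapping $\mathcal R$ is monotone and has nonempty values. If $a$ has a density and is independent of $K$, then $\mathcal R(a)$ is almost surely a singleton. In particular, the robust Nash equilibrium is almost surely unique.*

*Proof.* The set $\mathcal R(a)$ is the equilibrium set of a game with compact convex strategy sets and continuous costs that are convex in each player's own strategy. It is therefore nonempty [21, Lemma 3.1]. Monotonicity holds because $K$ is skew-symmetric. A monotone mapping on $\Re^d$ has at most one value outside a Lebesgue null set [26]. For the last statement, take $k=0$ and $a=c$. □

For a profile $\boldsymbol\psi=(\psi_1,\dots,\psi_N)$ with robust Nash equilibrium $\bar x$, we can now define the expected actual cost

$$C_i(\boldsymbol\psi):=\mathbb E f_i(\bar x).$$

We have $\sum_iC_i=0$. Since limits of equilibria are equilibria, uniqueness and dominated convergence show that $C_i$ is continuous on $\Psi^N$.

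## 3 Existence and uniqueness for the limit equations

In this section we introduce two numbers that summarize a large population. For a premium $\psi$, a vector $h\in\Re^m$ and $s>0$, let

$$x_\psi(h,s):=\operatorname*{argmin}_{x\in S}\big\{\psi(x)+\tfrac s2\|x\|^2-h^\top x\big\}.$$

This point is characterized by $h-sx\in\partial\psi(x)$. It is continuous in $(\psi,h,s)$, and it is monotone and $(1/s)$-Lipschitz in $h$. It is also the gradient at $h$ of the convex conjugate of $\psi+\frac s2\|\cdot\|^2$. Biconjugation therefore gives, for normalized premiums,

$$x_\psi(\cdot,s)=x_{\psi'}(\cdot,s)\ \text{ a.e.}\quad\Longrightarrow\quad\psi=\psi'. \tag{3.1}$$

Let $\mathcal M$ be the compact space of probability measures on $\Psi$. Given $\mu\in\mathcal M$, take independent $\psi\sim\mu$ and $Z\sim\mathcal N(0,I_m)$. The *limit equations* for $r,s>0$ are

$$\|y\|_{L^2}=r,\qquad\langle Z,y\rangle=rs,\qquad\text{where }y:=x_\psi(rZ,s). \tag{3.2}$$

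Their residual

$$\Delta_\mu(r,s):=\big|\|y\|_{L^2}^2-r^2\big|+\big|r\langle Z,y\rangle-sr^2\big|$$

is continuous in $(\mu,r,s)$.

**Lemma 3.1.**

(a) *For every $\mu\in\mathcal M$, system (3.2) has a unique solution $(r_\mu,s_\mu)$.*

(b) *If $\mu_n\to\mu$, $r_n\ge m^{-1/2}$, $s_n>0$ and $\Delta_{\mu_n}(r_n,s_n)\to0$, then $(r_n,s_n)\to(r_\mu,s_\mu)$. In particular, $(r_\mu,s_\mu)$ is continuous in $\mu$.*

*Proof.* We first show that for every $\bar s$ there is $\omega(\bar s)>0$ such that

$$\omega(\bar s)\le\langle Z,y\rangle\le\sqrt m\qquad(\mu\in\mathcal M,\ r\ge m^{-1/2},\ 0<s\le\bar s). \tag{3.3}$$

The upper bound is the Cauchy–Schwarz inequality. For the lower bound, let $L:=\max_\Psi\|\psi\|_\infty$ and $y^-:=x_\psi(-rZ,s)$. Monotonicity gives $Z^\top(y-y^-)\ge0$. Comparing the minimizers $y$ and $y^-$ with vertices of $S$ gives

$$Z^\top(y-y^-)\ge\max_lZ_l-\min_lZ_l-\sqrt m\,(4L+\bar s).$$

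The positive part of the right-hand side has positive mean, and the left-hand side has mean $2\langle Z,y\rangle$. This proves (3.3).

By (3.3), the continuous map $(r,s)\mapsto(\|y\|_{L^2},\langle Z,y\rangle/r)$ sends $[m^{-1/2},1]\times[\omega(m),m]$ into itself. Brouwer's theorem yields a solution of (3.2).

Let $(r,s)$ and $(r',s')$ be two solutions, with associated vectors $y$ and $y'$. Monotonicity of $\partial\psi$ and (3.2) give

$$0\le\langle(rZ-sy)-(r'Z-s'y'),\,y-y'\rangle=(s+s')\big(\langle y,y'\rangle-rr'\big).$$

So equality holds in the Cauchy–Schwarz inequality, and $y'$ is a constant multiple of $y$. Since $e^\top y=e^\top y'=1$, we get $y=y'$, and hence $(r,s)=(r',s')$.

In (b), the sequence $r_n$ is bounded because $\|y\|\le1$. The upper bound in (3.3) shows that $s_n$ is bounded, and the lower bound then keeps it away from zero. Every limit point solves (3.2), so (a) completes the proof. □

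## 4 Concentration of robust Nash equilibria

In this section we show that solutions of (2.1) obey the limit equations. The main step bounds their law by a mixture of laws under which the players are independent.

For a symmetric matrix $V$ with $0\preceq V\preceq I$ and a skew-symmetric matrix $M$, both of order $d$, put

$$D(M):=\det(MV+I-V).$$

Given $\tau>0$ and $v,\xi\in\Re^d$, write

$$R:=\Big(\tau^2+\frac{\|v\|^2}N\Big)^{1/2},\qquad\chi:=\frac{v^\top\xi}{N\tau^2}. \tag{4.1}$$

**Lemma 4.1.**

(a) *The function $D$ is nonnegative and even. It is convex in each entry of $M$ above the diagonal.*

(b) *Let $\hat K$ be skew-symmetric with independent $\mathcal N(0,1/N)$ entries above the diagonal. Then*

$$\mathbb E\big[\varphi_\tau(\hat Kv+\xi)D(\hat K)\big]\le\frac{\sqrt N R}\tau\Big(1+\frac{\|\xi\|^2}{R^2}\Big)\int_0^\infty\varphi_R(\xi+sv)\det(sV+I-V)\,e^{-\frac{N\tau^2(\chi-s)^2}{2R^2}}\,ds.$$

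*Proof.* (a) In an orthonormal eigenbasis of $V$, with eigenvalues $\lambda_l\in[0,1]$, expansion in principal minors gives

$$D(M)=\sum_{T\subseteq\{1,\dots,d\}}\det M_{TT}\prod_{l\in T}\lambda_l\prod_{l\notin T}(1-\lambda_l). \tag{4.2}$$

Skew-symmetric determinants are nonnegative and vanish in odd order, so $D$ is nonnegative and even. Along a skew-symmetric direction of rank two, $D$ is a nonnegative polynomial of degree at most two, and hence is convex.

(b) The law of $\hat K$ is invariant under orthogonal changes of basis. Only perfect matchings of $T$ contribute to $\mathbb E\det\hat K_{TT}$, and each contributes $N^{-|T|/2}$; this is the computation of Godsil and Gutman [13]. Thus $\mathbb E\det\hat K_{TT}=\mathbb E\zeta^{|T|}$ for $\zeta\sim\mathcal N(0,1/N)$. By (4.2),

$$\mathbb ED(\hat K)\le\mathbb E\det(|\zeta|V+I-V)\le\sqrt N\int_0^\infty e^{-Ns^2/2}\det(sV+I-V)\,ds. \tag{4.3}$$

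Next we show that

$$\mathbb E\big[\varphi_\tau(\hat Kv+\xi)D(\hat K)\big]\le\Big(1+\frac{\|\xi\|^2}{R^2}\Big)\,\mathbb E\varphi_\tau(\hat Kv+\xi)\;\mathbb ED(\hat K). \tag{4.4}$$

We may assume $v\ne0$. With $u:=v/\|v\|$ and $p:=\hat Ku$, write $\hat K=K^\circ+pu^\top-up^\top$. The vector $p$ has law $\mathcal N(0,I/N)$ on $u^\perp$ and is independent of $K^\circ$. Since $pu^\top-up^\top$ has rank at most two, $\mathbb E[D(\hat K)\mid p]$ is a polynomial of degree at most two in $p$. It is nonnegative and even, by (a) and the symmetry of the law of $K^\circ$. So it equals $D_0+p^\top Hp$ with $D_0\ge0$ and $H\succeq0$ on $u^\perp$, and

$$\mathbb ED(\hat K)=D_0+\operatorname{tr}H/N.$$

The weight $\varphi_\tau(\|v\|p+\xi)$ depends only on $p$. After normalization, it turns the law of $p$ into a normal law with covariance $\tau^2I/(NR^2)\preceq I/N$ and mean

$$\bar p=-\frac{\|v\|}{NR^2}(I-uu^\top)\xi .$$

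Under this law, the mean of $D_0+p^\top Hp$ is at most $(1+N\|\bar p\|^2)(D_0+\operatorname{tr}H/N)$. Since $N\|\bar p\|^2\le\|\xi\|^2/R^2$, we obtain (4.4).

Finally, $\mathbb E\varphi_\tau(\hat Kv+\xi)$ is the density at $\xi$ of the centered normal law with covariance $R^2I-vv^\top/N$. Hence

$$\mathbb E\varphi_\tau(\hat Kv+\xi)=\frac R\tau(2\pi R^2)^{-d/2}\exp\Big(-\frac{\|\xi\|^2+N\tau^2\chi^2}{2R^2}\Big).$$

Combining this with (4.3), (4.4) and the identity

$$\|\xi\|^2+N\tau^2\chi^2+NR^2s^2=\|\xi+sv\|^2+N\tau^2(\chi-s)^2$$

proves (b). □

**Proposition 4.2.** *Fix $k$, and suppose that the empirical distributions $\mu_N$ of $\psi_{k+1},\dots,\psi_N$ converge to $\mu$. Let $a\sim\mathcal N(0,\tau_0^2I_d)$ be independent of $K$, where $\tau_0^2=1/m+O(1/N)$. Then $v\in\mathcal R(a)$ satisfies*

$$\frac1m+\frac{\|v\|^2}N\to r_\mu^2,\qquad\frac{m\,a^\top v}N\to s_\mu\qquad\text{in probability.}$$

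*Proof.* We take $N$ large and put $\tau^2:=1/m+N^{-1/4}$.

*Step 1: the area formula.* For $w\in\Re^d$, let $v(w)$ be the proximal point of $\phi$ at $w$, and let $\xi(w):=w-v(w)$. This parametrizes the graph of $\partial\phi$ bijectively. Both maps are Lipschitz gradients of convex functions [20]. Hence the Jacobian $V$ of $v(\cdot)$ is, almost everywhere, symmetric with $0\preceq V\preceq I$.

Define $R$ and $\chi$ by (4.1). Fix $\delta>0$ and let

$$B:=\{w\mid |R-r_\mu|+|\chi-s_\mu|\ge\delta\}.$$

Let $P_N$ be the probability that $a=Kv(w)+\xi(w)$ for some $w\in B$. At a solution of this equation we have $a^\top v=\xi^\top v$, so it suffices to prove $P_N\to0$. The area formula for Lipschitz maps [9, Section 3.3], applied for fixed $K$, gives

$$P_N\le\int_B\mathbb E\big[\varphi_{\tau_0}(Kv+\xi)D(K)\big]\,dw. \tag{4.5}$$

*Step 2: filling in the diagonal blocks.* Write $\hat K=K+K'$, where $K'$ is an independent block diagonal skew-symmetric Gaussian matrix and $\hat K$ is as in Lemma 4.1. Let $\Omega$ be the event that all entries of $K'$ are at most $N^{-1/4}$ in absolute value. Then $\mathbb P(\Omega)\ge1/2$.

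Given $\Omega$, the entries of $K'$ above the diagonal remain independent and centered. Lemma 4.1(a) and Jensen's inequality, applied entry by entry, give $D(K)\le\mathbb E[D(\hat K)\mid K,\Omega]$. On $\Omega$ we have $\|K'v\|^2\le m^2N^{1/2}$. Also,

$$\frac{\|\hat Kv+\xi\|^2}{\tau^2}\le\frac{\|Kv+\xi\|^2}{\tau_0^2}+\frac{\|K'v\|^2}{\tau^2-\tau_0^2},\qquad(\tau/\tau_0)^d=e^{O(N^{3/4})}.$$

Therefore, uniformly in $w$,

$$\mathbb E\big[\varphi_{\tau_0}(Kv+\xi)D(K)\big]\le e^{O(N^{3/4})}\,\mathbb E\big[\varphi_\tau(\hat Kv+\xi)D(\hat K)\big]. \tag{4.6}$$

*Step 3: passing to independent players.* Insert (4.6) and Lemma 4.1(b) into (4.5). For each $s>0$, substitute $h=\xi(w)+sv(w)$. This is a Lipschitz bijection of $\Re^d$ with Jacobian determinant $\det(sV+I-V)$. Its inverse acts separately on each player:

$$e/m+Qv^j=x_{\psi_j}(Qh^j,s).$$

Put $\beta:=h^\top v/N$. Then

$$\tau^2(\chi-s)=\beta-sR^2. \tag{4.7}$$

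Round $R$ up to a multiple $r$ of $1/N$. There are $O(N)$ possible values of $r$, all in $[m^{-1/2},6/5]$, and $\varphi_R\le(r/R)^d\varphi_r=O(1)\varphi_r$. Since $\tau R\le1$, we obtain

$$P_N\le e^{o(N)}\max_r\int_0^\infty\mathbb E_r\Big[\mathbf 1_B\,\mathbf 1_{\{|R-r|\le1/N\}}\,(1+\|\xi\|^2)\,e^{-N(\beta-sR^2)^2/2}\Big]ds. \tag{4.8}$$

Here $h\sim\mathcal N(0,r^2I)$ under $\mathbb E_r$, and the other quantities are functions of $(h,s)$.

*Step 4: estimating the integral.* From $\beta\le\|h\|/\sqrt N$ and $R^2\ge1/m$ we get

$$\frac N2(\beta-sR^2)^2\ge\frac{Ns^2}{6m^2}-\frac{\|h\|^2}4 .$$

Moreover, $\|\xi\|^2\le2\|h\|^2+2Ns^2$, and $\mathbb E_r[(1+\|h\|^2)e^{\|h\|^2/4}]\le e^{O(N)}$ because $r\le6/5$. So, for a sufficiently large constant $\bar s$, the range $s\ge\bar s$ contributes at most $e^{-N}$ to the integral.

Now let $s\le\bar s$. With $y$ defined as in (3.2) from $(\mu_N,r,s)$, we have, uniformly in $r$ and $s$,

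$$\mathbb E_rR^2=\|y\|_{L^2}^2+o(1),\qquad\mathbb E_r\beta=r\langle Z,y\rangle+o(1).$$

Suppose that $|R-r|\le1/N$ and that the three numbers

$$|R^2-\mathbb E_rR^2|,\qquad|\beta-\mathbb E_r\beta|,\qquad|\beta-sR^2| \tag{4.9}$$

are at most $\eta$. Then $\Delta_{\mu_N}(r,s)\le3\eta+o(1)$, and $|\chi-s|\le m\eta$ by (4.7). By Lemma 3.1(b), we can fix $\eta>0$ so small that these inequalities imply $w\notin B$ for all large $N$.

Consequently, wherever the integrand in (4.8) is nonzero, one of the numbers (4.9) exceeds $\eta$. If it is the third, the exponential factor is at most $e^{-N\eta^2/2}$. The first two are deviations of averages of independent variables, with $\|v^j\|^2\le1$ and $|(h^j)^\top v^j|\le\|h^j\|$. By Hoeffding's inequality for sub-Gaussian variables [25, Section 2.6], they exceed $\eta$ with exponentially small probability, uniformly in $r$ and $s$.

Since $\mathbb E_r(1+\|\xi\|^2)^2=O(N^2)$, the Cauchy–Schwarz inequality shows that the integral over $(0,\bar s]$ is exponentially small as well. Thus $P_N\to0$. □

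## 5 Actual costs in large games

Proposition 4.2 concerns averages over all players. In this section we derive from it the cost faced by a single player.

### 5.1 Reaction of the opponents

Fix $k\ge1$. For each fixed $z\in\Re^{km}$, let $v_z$ be the almost surely unique element of $\mathcal R(c+G^\top z)$. Put $F(z):=b+Gv_z$, in accordance with (2.2).

The next lemma shows that $F$ is asymptotically affine. Its proof uses the classical fact that, in dimension at least two, a map whose increments are always parallel to the increments of its argument is a translate of a multiple of the identity.

**Lemma 5.1.** *Suppose that the empirical distributions of $\psi_{k+1},\dots,\psi_N$ converge to $\mu$. For each fixed $z$, the moments $\mathbb E\|F(z)\|^2$ are bounded, and $F(z)-F(0)\to s_\mu z$ in probability.*

*Proof.* All limits as $N\to\infty$ are in probability. Proposition 4.2 applies to $a=c+G^\top z$, whose coordinates have variance $\sigma^2+\|z\|^2/N$.

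*Step 1: stability.* For $0<\epsilon\le1$, let $v_z^\epsilon$ be the solution obtained when each $\psi_j$ is replaced by $\psi_j+q_\epsilon$. This adds $\frac\epsilon2\|v\|^2$ to $\phi$. Let $\mu^\epsilon$ be the corresponding image of $\mu$. All these premiums lie in one compact family.

Monotonicity of $\partial\phi$ and skew-symmetry of $K$ give $(v_z^\epsilon)^\top(v_z-v_z^\epsilon)\ge0$. Hence, by Proposition 4.2,

$$\frac{\|v_z-v_z^\epsilon\|^2}N\le\frac{\|v_z\|^2-\|v_z^\epsilon\|^2}N\to r_\mu^2-r_{\mu^\epsilon}^2 .$$

The limit tends to zero with $\epsilon$, by Lemma 3.1(b). Strong monotonicity gives $\|v_z^\epsilon-v_0^\epsilon\|\le\|G^\top z\|/\epsilon$, which is bounded in probability. Letting first $N\to\infty$ and then $\epsilon\to0$, we obtain

$$\|v_z-v_0\|/\sqrt N\to0. \tag{5.1}$$

*Step 2: transverse increments vanish.* Fix a unit vector $u\in\Re^{km}$ and a number $t$. Put $g:=G^\top u$ and $c_t:=c+tg$. Gaussian regression gives

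$$g=\frac t{N\sigma^2+t^2}\,c_t+\tilde g,$$

where $\tilde g$ is centered normal with covariance at most $I/N$, and is independent of $(c_t,K,G^\top(I-uu^\top))$. The vectors $v_z$ with $u^\top z=t$ are functions of this triple. For such $z$,

$$u^\top Gv_z=\frac t{N\sigma^2+t^2}\,c_t^\top v_z+\tilde g^\top v_z. \tag{5.2}$$

Since $\mathbb E\|c_t\|^2=O(N)$ and $\|v_z\|^2\le N$, the first term has bounded second moment. The second term has second moment at most one. Letting $u$ run through a basis proves the moment bound for $F(z)$.

Subtracting (5.2) for two points, and using (5.1) and the independence of $\tilde g$, we find

$$u^\top(F(z)-F(z'))\to0\qquad\text{whenever }u^\top z=u^\top z'. \tag{5.3}$$

*Step 3: a common slope.* For $z\ne0$, put $\kappa(z):=z^\top(F(z)-F(0))/\|z\|^2$. By (5.3) with $z'=0$,

$$F(z)-F(0)-\kappa(z)z\to0.$$

If $z$ and $z'$ are linearly independent, choose $u$ with $u^\top z=u^\top z'\ne0$. Then (5.3) gives $\kappa(z)-\kappa(z')\to0$. Since $km\ge2$, comparison with a third vector extends this to all nonzero $z,z'$.

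*Step 4: the value of the slope.* Take $z'=tu$ with $t>0$. By Proposition 4.2, the first term of (5.2) at $z'$ tends to $ts_\mu$. Hence

$$\kappa(tu)-s_\mu-W/t\to0,\qquad W:=\tilde g^\top v_{tu}-g^\top v_0,\qquad\mathbb EW^2\le4 .$$

By Step 3 and Chebyshev's inequality, for every $z\neq0$ and $\eta>0$,

$$\limsup_{N\to\infty}\mathbb P\big(|\kappa(z)-s_\mu|>2\eta\big)\le\frac4{t^2\eta^2}.$$

As $t$ is arbitrary, $\kappa(z)\to s_\mu$. □

Monotonicity extends the lemma to strategies that depend on the game.

**Theorem 5.2.** *Suppose that Assumptions 1 and 2 hold, and fix $k\ge1$. Let $\mu$ be the empirical distribution of $\psi_{k+1},\dots,\psi_N$. There are independent standard normal vectors $Z^1,\dots,Z^k$, determined by the matrices and these premiums, such that*

$$\mathbb E\max_{x\in\mathcal E_k}\max_{i\le k}\Big\|\sum_{j\ne i}A_{ij}x^j+r_\mu Z^i-s_\mu x^i\Big\|\to0\qquad(N\to\infty),$$

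*uniformly over the premiums.*

*Proof.* Given $(K,c)$, the vector $F(0)$ is centered normal with covariance $\hat r^2I$, where $\hat r^2:=(N-k)/(Nm)+\|v_0\|^2/N$. Define $(Z^1,\dots,Z^k):=-F(0)/\hat r$.

By compactness of $\mathcal M$ and Lemma 3.1(b), it suffices to consider sequences along which the empirical distributions converge. We write $\mu$ for their limit and $s:=s_\mu$. Proposition 4.2 gives $\hat r\to r_\mu$ in probability.

Let $x\in\mathcal E_k$ have coordinates $(z,v)$, and put $\bar F:=b+Gv$. Since $\mathcal R$ is monotone,

$$(F(z')-\bar F)^\top(z'-z)\ge0 \tag{5.4}$$

for every $z'$ at which $F$ is defined.

Fix $\eta>0$ and a finite $(\eta/2)$-net of the closed $\eta$-neighborhood of $S^k$. By Lemma 5.1, with probability tending to one, $\|F(z')-F(0)-sz'\|\le\eta$ at all points $z'$ of the net. Suppose this holds and $w:=\bar F-F(0)-sz\ne0$. Choose $z'$ in the net within $\eta/2$ of $z+\eta w/\|w\|$. Then (5.4) gives

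$$\tfrac\eta2\|w\|\le w^\top(z'-z)\le s\|z'-z\|^2+\eta\|z'-z\|\le(4s+2)\eta^2 .$$

Hence $\max_{x\in\mathcal E_k}\|\bar F-F(0)-sz\|\to0$ in probability.

To pass to expectations, use (5.4) at the points $z'=\pm(k+1)e_l$, where $e_l$ are the coordinate vectors. Since $|z^\top\bar F|\le k\|\bar F\|_\infty$, a suitable index and sign give

$$\|\bar F\|_\infty\le(2k+1)\max_{l,\pm}\|F(\pm(k+1)e_l)\| .$$

The right-hand side does not depend on $x$ and has bounded second moment. This gives uniform integrability.

Finally, the terms $A_{ij}x^j$ with $i,j\le k$, which are omitted from (2.2), are uniformly $O(N^{-1/2})$ in mean. □

### 5.2 Limit of the actual costs

Theorem 5.2 says that, however player $i$ chooses $x^i$, his actual cost is close to $\ell_\mu(Z^i,x^i)$, where

$$\ell_\mu(Z,x):=s_\mu\|x\|^2-r_\mu Z^\top x .$$

For any premium $\psi$, not necessarily in $\Psi$, define

$$J(\psi,\mu):=\mathbb E\,\ell_\mu\big(Z,x_\psi(r_\mu Z,s_\mu)\big).$$

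The function $J$ is continuous, and hence uniformly continuous on $\Psi\times\mathcal M$.

**Theorem 5.3.** *Suppose that Assumptions 1 and 2 hold. Let $\mu_N$ be the empirical distribution of $\boldsymbol\psi\in\Psi^N$, and let $\bar x$ be the robust Nash equilibrium. Uniformly in $\boldsymbol\psi$:*

(a) *$\max_i|C_i(\boldsymbol\psi)-J(\psi_i,\mu_N)|\to0$.*

(b) *For any groups of players $T_N$ with $|T_N|\to\infty$, fixed before the matrices are drawn,*

$$\mathbb E\Big|\frac1{|T_N|}\sum_{i\in T_N}\big(f_i(\bar x)-J(\psi_i,\mu_N)\big)\Big|\to0 .$$

*Proof.* Fix $k$ players, whom we may relabel $1,\dots,k$. By uniform continuity of $(r_\mu,s_\mu)$, Theorem 5.2 also holds with $\mu=\mu_N$. Write $(r,s)$ for the corresponding pair, and

$$\sum_{j\ne i}A_{ij}\bar x^j=-rZ^i+s\bar x^i+\delta^i,\qquad\mathbb E\|\delta^i\|\to0 .$$

Player $i$'s optimality condition becomes $\bar x^i=x_{\psi_i}(rZ^i-\delta^i,s)$. This differs from $x_{\psi_i}(rZ^i,s)$ by at most $\min\{2,\|\delta^i\|/s\}$, and $s$ is bounded and bounded away from zero. Therefore

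$$\mathbb E\big|f_i(\bar x)-\ell_{\mu_N}(Z^i,x_{\psi_i}(rZ^i,s))\big|\to0\qquad(i\le k). \tag{5.5}$$

This proves (a).

The approximating variables in (5.5) are independent and have bounded variances. Splitting $T_N$ into groups of size $k$ and a remainder bounds the expression in (b) by $O(k^{-1/2})+o(1)$. Since $k$ is arbitrary, (b) follows. □

## 6 Choice of the uncertainty set

We now compare uncertainty sets by their actual costs, first against given opponents and then against all opponents at once.

### 6.1 The best choice against given opponents

The number $\min_{x\in\mathcal E_1}f_1(x)$ is the best that player 1 could achieve by inspecting the whole game and committing to a strategy before the others move. It is a lower bound on his cost under any rule of behavior.

**Theorem 6.1.** *Suppose that Assumption 1 holds, and that players $2,\dots,N$ satisfy Assumption 2, with empirical distributions converging to $\mu$. If player 1 uses the Frobenius ball of radius $s_\mu>0$, then*

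$$\mathbb E\Big[f_1(\bar x)-\min_{x\in\mathcal E_1}f_1(x)\Big]\to0 .$$

*Moreover, $J(\psi,\mu)>J(q_{s_\mu},\mu)$ for every premium $\psi\ne q_{s_\mu}$, and in particular for $\psi=0$.*

*Proof.* For $\psi=q_{s_\mu}$, the function minimized by $x_\psi(r_\mu Z,s_\mu)$ equals $\ell_\mu(Z,\cdot)$ up to a constant. The first claim thus follows from Theorem 5.2 and (5.5), after adding $q_{s_\mu}$ to $\Psi$. The minimizer of $\ell_\mu(Z,\cdot)$ is unique, so the second claim follows from (3.1). □

A small amount of doubt about the opponents' strategies is also profitable.

**Corollary 6.2.** *In the setting of Theorem 6.1, let player 1 instead regard each opponent's strategy as uncertain within*

$$\{x^j+\delta\mid\|\delta\|\le\lambda/\sqrt N,\ e^\top\delta=0\},\qquad0<\lambda\le s_\mu/m .$$

*For any measurable selection of robust Nash equilibria, his expected actual cost converges to a limit strictly below the exact optimizer's limit $J(0,\mu)$.*

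*Proof.* By [21, (5.6)], his worst cost exceeds $f_1$ by $\lambda N^{-1/2}\sum_{j>1}\|Q^\top A_{1j}^\top x^1\|$. By the uniform law of large numbers, this converges in probability, uniformly on $S$, to $\gamma\|x^1\|$. Here $\gamma/\lambda$ is the mean norm of a standard normal vector in $\Re^{m-1}$, so $0<\gamma<s_\mu/\sqrt m$.

Theorem 5.2 places no restriction on player 1. The proof of (5.5) therefore shows that his expected cost tends to $J(\psi,\mu)$, where $\psi$ is the normalization of $\gamma\|\cdot\|$.

Let $y_0:=x_0(r_\mu Z,s_\mu)$ and $y_1:=x_\psi(r_\mu Z,s_\mu)$. By (3.1), they differ with positive probability. When they differ, their minimizing properties give $\|y_1\|<\|y_0\|$ and

$$\ell_\mu(Z,y_1)-\ell_\mu(Z,y_0)\le\big(\|y_0\|-\|y_1\|\big)\Big(\gamma-\frac{s_\mu}2\big(\|y_0\|+\|y_1\|\big)\Big)<0 .$$

Taking expectations completes the proof. □

### 6.2 The unbeatable uncertainty set

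The radius in Theorem 6.1 depends on the opponents. We now show that one fixed radius is safe against all of them.

The expectation in (1.1) is continuous and strictly decreasing in $\theta^*$, is positive at zero, and tends to $-\infty$. So (1.1) has a unique root. Put $\psi^*:=q_{\rho^*}$, assume that $\psi^*\in\Psi$, and let $\mu^*$ be the point mass at $\psi^*$. From (1.1) and (1.2),

$$x^*=x_{\psi^*}(r^*Z,\rho^*),\qquad\|x^*\|_{L^2}=r^*,\qquad\langle Z,x^*\rangle=r^*\rho^* .$$

Hence $(r_{\mu^*},s_{\mu^*})=(r^*,\rho^*)$ and $J(\psi^*,\mu^*)=0$.

**Lemma 6.3.** *For every $\mu\in\mathcal M\setminus\{\mu^*\}$ and every premium $\psi\ne\psi^*$,*

$$J(\psi^*,\mu)<0<J(\psi,\mu^*).$$

*Proof.* Write $\rho:=\rho^*$. The point $x^*$ minimizes $\rho\|x\|^2-r^*Z^\top x$ over $S$, and the minimum has mean zero. By strong convexity, every $S$-valued random vector $w$ satisfies

$$\rho\|w\|_{L^2}^2-r^*\langle Z,w\rangle\ge\rho\|w-x^*\|_{L^2}^2 . \tag{6.1}$$

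Taking $w=x_\psi(r^*Z,\rho)$ and using (3.1) gives $J(\psi,\mu^*)>0$.

Now let $(r,s):=(r_\mu,s_\mu)$, let $y$ be as in (3.2), and put $\delta:=\rho r-sr^*$. With $w=y$, inequality (6.1) reads

$$r\delta\ge\rho\|y-x^*\|_{L^2}^2 .$$

If $\delta=0$, then $y=x^*$. It follows that $(r,s)=(r^*,\rho)$, and (3.1) gives $\mu=\mu^*$. Hence $\delta>0$.

Let $x:=x_{\psi^*}(rZ,s)$ and $t:=\|x\|_{L^2}>0$. We must show that the gain

$$\Gamma:=-J(\psi^*,\mu)=r\langle Z,x\rangle-st^2$$

is positive. The optimality of $x$ gives $\langle(s+\rho)x-rZ,\,w-x\rangle\ge0$ for every $S$-valued $w$. By the Cauchy–Schwarz inequality,

$$\Gamma\ge r\langle Z,w\rangle+\rho t^2-(s+\rho)\,t\,\|w\|_{L^2}.$$

The choices $w=y$ and $w=x^*$ yield, respectively,

$$\Gamma\ge(t-r)(\rho t-sr), \tag{6.2}$$

$$\Gamma\ge\rho(t-r)(t-r^*)+t\delta. \tag{6.3}$$

We distinguish four cases.

(i) If $t$ is not strictly between $r$ and $r^*$, then (6.3) gives $\Gamma>0$.

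(ii) If $r<t<r^*$, then $\delta>0$ implies $s<\rho$. Thus $\rho t>sr$, and (6.2) gives $\Gamma>0$.

(iii) If $r^*<t<r$ and $\rho t<sr$, then (6.2) gives $\Gamma>0$.

(iv) If $r^*<t<r$ and $\rho t\ge sr$, then $s<\rho$, so $\delta>\rho(r-r^*)$. By (6.3),

$$\Gamma>\rho\big[t(r-r^*)-(t-r^*)(r-t)\big]>0 .$$

These cases are exhaustive. □

Combining this lemma with Section 5 gives the main result.

**Theorem 6.4.** *Suppose that Assumptions 1 and 2 hold and $\psi^*\in\Psi$. For every $\delta>0$ there are $\gamma>0$ and $N_0$ such that the following statements hold for all $N\ge N_0$, all $\boldsymbol\psi\in\Psi^N$ and every player $i$.*

(a) *If $\psi_i=\psi^*$, then $C_i(\boldsymbol\psi)\le\delta$.*

(b) *If $\psi_i=\psi^*$ and $\frac1N\sum_j\|\psi_j-\psi^*\|_\infty\ge\delta$, then $C_i(\boldsymbol\psi)\le-\gamma$.*

(c) *If $\|\psi_i-\psi^*\|_\infty\ge\delta$ and $\psi_j=\psi^*$ for all $j\ne i$, then $C_i(\boldsymbol\psi)\ge\gamma$.*

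*Proof.* By Theorem 5.3(a), we may replace $C_i(\boldsymbol\psi)$ by $J(\psi_i,\mu_N)$ with a uniformly vanishing error. Lemma 6.3 gives $J(\psi^*,\cdot)\le0$, which proves (a).

The measures $\mu$ with $\int\|\psi-\psi^*\|_\infty\,d\mu\ge\delta$ form a compact set. On it, $J(\psi^*,\cdot)$ is continuous and negative. This proves (b).

In (c), the distributions $\mu_N$ converge uniformly to $\mu^*$. The function $J(\cdot,\mu^*)$ is continuous and positive on the compact set $\{\psi\in\Psi\mid\|\psi-\psi^*\|_\infty\ge\delta\}$. This proves (c). □

The gain also appears in a single realization of the game. Under the condition in (b), Theorem 5.3(b) shows that any group of users of $\psi^*$ whose size tends to infinity makes a profit per head bounded away from zero, with probability tending to one.

Finally, let the players choose their uncertainty sets strategically. This defines a game with strategy sets $\Psi$ and costs $C_i$. A random profile $\boldsymbol\psi$, independent of the matrices, is an *$\epsilon$-equilibrium* if

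$$\mathbb E\,C_i(\boldsymbol\psi)\le\mathbb E\,C_i(\psi,\boldsymbol\psi_{-i})+\epsilon\qquad\text{for all }i\text{ and all }\psi\in\Psi. \tag{6.4}$$

This definition includes pure, mixed and coarse correlated equilibria. Since $\Psi$ is compact and the costs are continuous, exact mixed equilibria exist for every $N$ [12].

**Theorem 6.5.** *Suppose that Assumptions 1 and 2 hold and $\psi^*\in\Psi$. The profile $(\psi^*,\dots,\psi^*)$ is an $\epsilon_N$-equilibrium for some $\epsilon_N\to0$. Conversely, every sequence of $\epsilon_N$-equilibria with $\epsilon_N\to0$ satisfies*

$$\max_i\mathbb E\|\psi_i-\psi^*\|_\infty\to0 .$$

*Proof.* By Theorem 5.3(a) and the uniform continuity of $J$,

$$C_i(\psi,\boldsymbol\psi_{-i})=J(\psi,\mu_N)+o(1)$$

uniformly in $i$, $\psi$ and $\boldsymbol\psi$. The first claim now follows from Lemma 6.3.

For the converse, take $\psi=\psi^*$ in (6.4) and average over $i$. Since $\sum_iC_i=0$, we get $\mathbb E J(\psi^*,\mu_N)\ge-o(1)$. The continuous function $J(\psi^*,\cdot)$ is nonpositive on the compact space $\mathcal M$ and vanishes only at $\mu^*$. Hence $\mu_N\to\mu^*$ in probability.

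Using (6.4) again, we obtain $\mathbb E J(\psi_i,\mu^*)\le o(1)$ uniformly in $i$. The continuous function $J(\cdot,\mu^*)$ is nonnegative on the compact set $\Psi$ and vanishes only at $\psi^*$. The conclusion follows. □

The radius has a direct interpretation. Let $\nu$ be the number of pure strategies used by $x^*$. Since $x^*$ is the projection of $Z/(2\theta^*)$ onto $S$, Gaussian integration by parts gives $\langle Z,x^*\rangle=(\mathbb E\nu-1)/(2\theta^*)$. Therefore

$$\rho^*=\sqrt{(\mathbb E\nu-1)/2}.$$

For $m=2$, numerical evaluation gives $\rho^*\approx0.56$. An exact optimizer among users of this ball then loses $J(0,\mu^*)\approx0.015$.

## 7 Concluding remarks

We have shown that, in large Gaussian pairwise zero-sum games, the choice of an uncertainty set for a player's own-strategy cost term has a definite answer. Up to equivalence, the Frobenius ball of radius $\rho^*$ is the only choice that is asymptotically unbeatable, and it is the limit of all equilibrium choices from any compact family containing it. When all players use it, none can gain asymptotically by any other behavior, including commitment with full knowledge of the game. Thus one of the models of [21] arises from strategic considerations alone, even when the data contain no error.

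Several questions remain open. Our proofs use Gaussian matrices and give no rate of convergence. The zero-sum structure determines the sign of the reaction term, and we expect robustness to lose its advantage when the players' costs are positively correlated. Finally, Theorems 5.2 and 6.1 allow the deviating player any behavior, but his opponents must satisfy Assumption 2. We have not treated populations in which many players regard the opponents' strategies or the matrices $A_{ij}$ $(j\ne i)$ as uncertain.
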